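# No single shift-stable frame can replace geometric separation in data completion.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Images containing both edges and texture are commonly inpainted by splitting them into two components and penalizing each in its own frame. We prove that this splitting achieves optimal accuracy and that no single shift-stable frame does. The images considered are cartoons with curved edges plus random textures having nearly $m$ frequencies, observed at $m$ random pixels. Up to logarithmic factors, the two-frame program has $L^1$ error $m^{-2/3}$, which no method can improve. In contrast, $\ell^1$ minimization with any one shift-stable analysis operator has error at least $m^{-1/2}$, whatever its redundancy or weights. The cause is a rigidity theorem: an operator which completes textures returns a Fourier-compressible image regardless of the data it is given.

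---

An *analysis operator* on a Hilbert space $\mathcal H$ of images is a linear map $\Omega$ into a sequence space. It is a *Parseval frame* if it is an isometry into $\ell^2$. Let $P_K$ be the projection onto the known pixels. When $\Omega x^0$ is sparse, the missing pixels of $x^0$ may be estimated by solving
$$\min_x \|\Omega x\|_{\ell^1}\quad\text{s.t.}\quad P_Kx=P_Kx^0. \tag{1}$$
When $x^0$ is a cartoon plus a texture, morphological component analysis [1] instead uses two frames and returns $x^\star=x_1^\star+x_2^\star$, where $(x_1^\star,x_2^\star)$ solves
$$\min_{x_1,x_2}\|\Phi_1x_1\|_{\ell^1}+\|\Phi_2x_2\|_{\ell^1}\quad\text{s.t.}\quad P_K(x_1+x_2)=P_Kx^0. \tag{2}$$
King and Murphy [2], building on [3, 4], bounded the error of (2) in terms of a joint concentration. Later work [5, 6] gave asymptotic guarantees, one scale at a time, for models such as a straight edge and a texture crossed by a missing strip. Near-optimal rates are known for cartoons alone under Fourier sampling [7]. These results do not say whether (2) is as accurate as possible, or whether separation is needed when only the sum is wanted.

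Analysis and synthesis priors are known to behave differently [8], and concatenating two frames into one $\Omega$ can work poorly [9]. This leaves open the possibility that a better $\Omega$ would do. The closest lower bound we know that holds for all $\Omega$ is in [10], and concerns exact recovery for specially constructed Gaussian designs. Here we answer both questions for images with curved edges and rich textures.

Let $\mathcal H$ be the complex functions on the grid $G=(n^{-1}\mathbb Z/\mathbb Z)^2$ of $d=n^2$ pixels. The norms $\|\cdot\|_p$, inner products and convolutions use the uniform probability measure on $G$. Put $e_k(z)=e^{2\pi ik\cdot z}$ and $\hat x(k)=\langle x,e_k\rangle$ for integer $k\in(-n/2,n/2]^2$. For a frequency set $B$, let $\Pi_B$ be the projection onto $V_B=\operatorname{span}\{e_k:k\in B\}$. The known set $K=\{z_1,\dots,z_m\}$ consists of independent uniform pixels. Throughout, $n$ is large, $(\log n)^{100}\le m\le n^{3/2}$, and $1\le s\le m$.

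Fix a large constant $C_0$. A *cartoon* is the restriction to $G$ of a sum of at most $C_0$ terms $f1_\Theta$. Here $f$ is supported in $(0,1)^2$, the set $\Theta$ is a rotated subgraph of a $C^2$ function $F$, and $\|f\|_{C^2},\|F'\|_\infty,\|F''\|_\infty\le C_0$. By a partition of unity, this includes the usual cartoons with closed $C^2$ edges.

Let $\Xi=\{k:|k|>\sqrt m\}$. Given any $B\subset\Xi$ with $|B|\ge m$ and any amplitudes $\alpha_k\ge0$, an *$s$-texture* is the random image
$$t=\sum_{k\in B}\delta_k\epsilon_k\alpha_ke_k ,$$
where the $\delta_k\in\{0,1\}$ have mean $\theta=s/|B|$ and the $\epsilon_k$ are uniform signs, all independent of each other and of $K$. This is a version of the generic sparse model of [11].

The *error* of a method is the infimum of those $\varepsilon$ such that, for every cartoon $u$ and every $s$-texture $t$, with probability at least $0.99$ every output for $x^0=u+t$ satisfies $\|x^\star-x^0\|_1\le\varepsilon$. Finally, a deterministic $\Omega$ with any finite number of rows is *$D$-shift-stable* if
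$$\|\Omega\, x(\cdot-z)\|_{\ell^1}\le D\|\Omega x\|_{\ell^1}\qquad(x\in\mathcal H,\ z\in G).$$
Constants, including those implied by $\lesssim$, depend only on $C_0$ and $D$.

**Theorem 1.** *Let $s\le cm/\log^2n$, with $c>0$ sufficiently small.*

(i) *There are Parseval frames $\Phi_1$ of curvelet type and $\Phi_2$ of Fourier modes for which the error of* (2) *is $\lesssim m^{-2/3}(\log n)^{5/3}$.*

(ii) *For every $D$-shift-stable $\Omega$, the error of* (1) *is $\gtrsim \sqrt s\,m^{-1}(\log n)^{-5/2}$.*

(iii) *The error of every method is $\gtrsim m^{-2/3}$.*

**Theorem 2.** *Let $\Omega$ be $D$-shift-stable. Suppose that each $s$-texture $x^0$ with unit amplitudes is the unique solution of* (1) *with probability at least $0.99$. Then there is a frequency set $E$ with $|E|\lesssim m^2\log^2n/s$ such that, for each $x^0\in\mathcal H$, with probability at least $0.99$ every solution of* (1) *satisfies*
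$$\#\{k\notin E:|\widehat{x^\star}(k)|\ge\lambda\}\lesssim\frac{m\,\|x^0\|_2}{\lambda\sqrt s}\qquad\text{for all }\lambda>0 .$$

In Theorem 1, the gap between one frame and two is polynomial once $s\ge m^{2/3+\varepsilon}$. For the largest allowed $s$, part (ii) reads $m^{-1/2}(\log n)^{-7/2}$. Up to logarithms, this is the accuracy of nearest-neighbor interpolation on a cartoon alone. Shift stability holds with $D=1$ for every filter bank with arbitrary filter weights. Examples are undecimated wavelets and shearlets, sliding cosine transforms, finite differences, learned filters, and all their concatenations. It also holds for any decimated frame whose $\ell^1$ norm is equivalent to that of a filter bank. Both frames in part (i) have $D=1$, so the improvement comes from the splitting itself.

Theorem 2 applies to other mixtures as well. For odd $n$, the chirp $x^0(j/n)=e^{2\pi i|j|^2/n}$ has a flat spectrum. Any shift-stable $\Omega$ which completes $1$-textures therefore has $L^2$ error at least $1-o(1)$ on it whenever $m=o(n/\log n)$. Yet (2), with the Fourier and chirp-modulated Fourier bases, recovers this chirp plus boundedly many plane waves exactly from $O(\log n)$ pixels. This follows from Hoeffding's inequality and the coherence criterion of [12].

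We will often use Bernstein's inequality in the following form. Suppose each of at most $n^{10}$ variables $X_j$ is a sum of independent centered terms of modulus at most $b$, with total variance at most $v$. Then
$$\mathbb E\max_j|X_j|\lesssim\sqrt{v\log n}+b\log n. \tag{3}$$

*Proof of Theorem 2.* We compare the cost of a texture with the cost of interpolating arbitrary data. The comparison forces the filters to be concentrated in frequency.

Averaging $\|\Omega x\|_{\ell^1}$ over the translates of $x$ gives a seminorm
$$R(x)=\sum_l\|\omega_l*x\|_1,\qquad D^{-1}R(x)\le\|\Omega x\|_{\ell^1}\le DR(x),$$
with one filter $\omega_l$ for each row of $\Omega$. Since Fourier coefficients are bounded by the $L^1$ norm,
$$R(x)\ge\sum_l\max_k|\hat\omega_l(k)\hat x(k)|. \tag{4}$$
Let $Q(u)=\min\{R(x):P_Kx=P_Ku\}$. Let $L$ be the least number such that $\mathbb P(Q(u)>L\|u\|_2)\le0.005$ for every $u\in\mathcal H$. This is a nonuniform analogue of the quotient constant of [13]. With probability at least $0.995$, every solution of (1) satisfies
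$$R(x^\star)\le D^2L\|x^0\|_2. \tag{5}$$

For a frequency set $B$, define
$$\beta(B)=\sup_{x\in V_B,\ \|x\|_2\le1}R(x),\qquad \Gamma(B)=\sum_l\|\hat\omega_l\|_{\ell^2(B)},\qquad J(B)=\sum_l\|\hat\omega_l\|_{\ell^\infty(B)}.$$
A standard change of density relates $\beta$ and $\Gamma$. Put $p_k=\sum_l|\hat\omega_l(k)|^2/\|\hat\omega_l\|_{\ell^2(B)}$, omitting the filters that vanish on $B$. Then $\sum_{k\in B}p_k=\Gamma(B)$, and for $x\in V_B$ the Cauchy–Schwarz inequality gives
$$R(x)\le\sum_l\|\omega_l*x\|_2\le\Gamma(B)^{1/2}\Big(\sum_kp_k|\hat x(k)|^2\Big)^{1/2}.$$
For $0<\tau<1$, discard the $k$ with $p_k>\Gamma(B)/(\tau|B|)$. This leaves a set $B'\subset B$ with
$$|B'|\ge(1-\tau)|B|,\qquad\beta(B')\le\Gamma(B)/\sqrt{\tau|B|}. \tag{6}$$

Set $\eta=c_1/\log n$ and $b=\lceil C_1m^2/(\eta s)\rceil$, with $c_1$ small and $C_1$ large. If $b>\eta d/8$, we may take $E$ to be all frequencies. So assume $b\le\eta d/8$, and note that $|\Xi^c|\le9m\le b$.

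*Step 1: the cost of a texture.* Let $t_B$ be the $s$-texture on $B$ with unit amplitudes. We have $\|t_B\|_2^2\le200s$ with probability at least $0.995$. The hypothesis and (5) therefore give
$$\mathbb P(R(t_B)>T)\le0.02,\qquad T=15D^2L\sqrt s .$$
The set $H=\{k\in\Xi:R(e_k)>T\}$ has fewer than $m$ elements. Otherwise $t_H$ would be nonzero with probability at least $1-e^{-1}$, and in that event $R(t_H)>T$ by (4).

Put $\Xi'=\Xi\setminus H$, which omits at most $\eta d/4$ frequencies. We must have $L>0$. Indeed, if $L=0$, then $R$ vanishes on $V_{\Xi'}$, which has dimension greater than $m$, and (1) never has a unique solution.

Let $B\subset\Xi'$ with $|B|\ge m$. The Hoffmann-Jørgensen inequality [14, Proposition 6.8] states that independent symmetric vectors with $\mathbb P(\|\sum X_k\|>T)\le1/24$ satisfy $\mathbb E\|\sum X_k\|\le6\,\mathbb E\max\|X_k\|+6T$. Hence $\mathbb ER(t_B)\le12T$.

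A scalar sum $X=\sum_{k\in B}\delta_k\epsilon_ka_k$ satisfies
$$\mathbb E|X|^2=\theta\|a\|_{\ell^2}^2,\qquad \mathbb E|X|^4\le\theta\|a\|_{\ell^2}^2\big(\|a\|_{\ell^\infty}^2+3\theta\|a\|_{\ell^2}^2\big).$$
Hölder's inequality $(\mathbb E|X|^2)^3\le(\mathbb E|X|)^2\,\mathbb E|X|^4$ then yields
$$\theta\|a\|_{\ell^2}^2\le\mathbb E|X|\,\big(\|a\|_{\ell^\infty}+2\sqrt\theta\|a\|_{\ell^2}\big).$$
Apply this to $X=\omega_l*t_B(z)$ and average over $z$. Take square roots, sum over $l$, and use Cauchy–Schwarz to obtain
$$\theta\,\Gamma(B)^2\le12T\big(J(B)+2\sqrt\theta\,\Gamma(B)\big),\qquad\theta=s/|B|. \tag{7}$$
Since $J\le\Gamma$, the case $B=\Xi'$ gives $\Gamma(\Xi')\lesssim Ld/\sqrt s$. By (6) with $\tau=\eta/2$, there is a set $B_*$ such that
$$|B_*^c|\le\eta d,\qquad\beta(B_*)\lesssim L\sqrt{d/(\eta s)}. \tag{8}$$

*Step 2: the cost of interpolation.* Fix $u\in\mathcal H$ and any frequency set $B$ with $|B|\ge b$. Consider
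$$x=\frac1{|B|}\sum_{i=1}^mu(z_i)\sum_{k\in B}e_k(\cdot-z_i)\in V_B .$$
For $k\in B$ we have $\mathbb E|\hat x(k)|^2\le|B|^{-2}(m\|u\|_2^2+m^2|\hat u(k)|^2)$. Thus $\mathbb E\|x\|_2^2\le2m\|u\|_2^2/|B|$.

The difference $x(z_j)-u(z_j)$ is the same sum with its $j$th term omitted, evaluated at the independent point $z_j$. Its second moment therefore obeys the same bound. Consequently the residual $r=P_K(u-x)$ satisfies
$$\mathbb E\|r\|_2^2\le\frac{2m^2}{d|B|}\|u\|_2^2 .$$

We interpolate $r$ using $V_{B_*}$. For independent positive $d\times d$ matrices of norm at most $\eta$, the matrix Chernoff bound [15, Theorem 5.1.1] gives $\mathbb E\|\sum X_i\|\le2\|\sum\mathbb EX_i\|+\eta\log d$. Taking $X_i=\Pi_{B_*^c}P_{\{z_i\}}\Pi_{B_*^c}$, we find
$$\mathbb E\|P_K\Pi_{B_*^c}P_K\|=\mathbb E\|\Pi_{B_*^c}P_K\Pi_{B_*^c}\|\le2m/d+\eta\log d .$$
For small $c_1$, the norm is thus at most $1/2$ with probability at least $0.999$. In that event $P_K\Pi_{B_*}P_K\ge1/2$ on functions supported in $K$. The function $x'=\Pi_{B_*}(P_K\Pi_{B_*}P_K)^{-1}r$ then satisfies $P_Kx'=r$ and $\|x'\|_2^2\le2\|r\|_2^2$.

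Now $Q(u)\le R(x)+R(x')$. Markov's inequality, (8), and the minimality of $L$ give
$$L\lesssim\sqrt{\frac m{|B|}}\,\beta(B)+\frac{m}{\sqrt{\eta s|B|}}\,L .$$
For large $C_1$ the last term can be absorbed on the left. Combining the result with (6) for $\tau=1/2$ yields
$$\Gamma(B)\gtrsim L|B|/\sqrt m\qquad\text{whenever }|B|\ge2b. \tag{9}$$

*Step 3: the exceptional set.* Let $B\subset\Xi'$ with $|B|\ge2b$. By (9), $\sqrt\theta\,\Gamma(B)\gtrsim L\sqrt{s|B|/m}$, so $\sqrt\theta\,\Gamma(B)\ge48T$ for large $C_1$. Then (7) gives $J(B)\ge\theta\Gamma(B)^2/(24T)$. Using (9) again, we obtain
$$J(B)>\mu|B|,\qquad\mu=c_2L\sqrt s/m ,$$
for a constant $c_2>0$.

Choose $E_0\subset\Xi'$ to minimize $J(E_0)-\mu|E_0|$. Comparison with the empty set shows that $|E_0|<2b$. For every $B\subset\Xi'\setminus E_0$, subadditivity and minimality give
$$J(B)\ge J(B\cup E_0)-J(E_0)\ge\mu|B| .$$
Let $E=E_0\cup(\Xi')^c$ and $B=\{k\notin E:|\widehat{x^\star}(k)|\ge\lambda\}$. By (4) and (5),
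$$\lambda\mu|B|\le\lambda J(B)\le R(x^\star)\le D^2L\|x^0\|_2 .$$
Dividing by $\lambda\mu$ finishes the proof. ∎

To apply Theorem 2, we need a cartoon that is far in $L^1$ from all the possible outputs. We have no control over the location of $E$, so we choose the edge at random. The same construction gives (iii) by a standard argument; the exponent $2/3$ is classical [16].

*Proof of Theorem 1(ii) and (iii).* Let $q$ be a large integer with $q^2\le c_3n$, where $c_3$ is small. Let $\zeta_0,\zeta_1,\dots$ be independent and uniform on $[1,2]$. Define points $y_j$, for $0\le j\le q/10$, by
$$y_0=(1/4,1/4),\qquad y_{i+1}=y_i+\frac{\zeta_i}q\Big(1,\frac{i+1/2}q\Big).$$
There is a smooth $F$ with $|F'|,|F''|\lesssim1$ whose graph passes through each $y_j=(\tau_j,F(\tau_j))$ and has constant slope $j/q$ for $|\tau-\tau_j|\le1/(10q)$. To construct it, let $F'$ rise from $i/q$ to $(i+1)/q$ on $[\tau_i,\tau_{i+1}]$ by a rescaled smooth step of mean $1/2$ that is constant on its first and last tenths.

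Fix a nonzero smooth bump $0\le g\le1/40$ supported in $[-1/10,1/10]$. Let $u_j$ be the indicator of the lens
$$\{(\tau,w):0\le w-F(\tau)<q^{-2}g(q(\tau-\tau_j))\}.$$
The lenses are disjoint, and $\|u_j\|_1\asymp q^{-3}$ because $q^2\le c_3n$. For any bits $\sigma_j\in\{0,1\}$, the image $u^\sigma=\sum_j\sigma_ju_j$ is a fixed smooth cutoff times a difference of two subgraph indicators. It is therefore a cartoon, and $\|u^\sigma\|_2\lesssim1/q$. Below, the bits are independent and fair.

For (iii), fix the $\zeta_i$ and take $q$ to be a small constant multiple of $m^{1/3}$. Each lens is missed by $K$ with probability bounded below, and these events are pairwise negatively correlated. By Chebyshev's inequality, $\gtrsim q$ lenses are missed with probability $1-o(1)$. Given the data, their bits are still independent and fair. On each such lens, any output has error at least $\|u_j\|_1/2$ for one of the two values of the bit. The total error is thus $\gtrsim q^{-2}$ with probability $1-o(1)$. The same holds for some fixed $\sigma$, which proves (iii).

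For (ii), suppose the error of (1) is less than some $\varepsilon<\infty$. Program (1) is homogeneous, so letting the amplitudes of a pure texture tend to infinity verifies the hypothesis of Theorem 2. Let $E$ be the resulting set. Choose $q$ with $q^2\asymp C_2m\log n/\sqrt s$ and $C_2$ large. We may assume $q^2\le c_3m^{2/3}\le c_3n$, since otherwise (iii) implies (ii). Define
$$B_j=\{k:q^2\le k_2<2q^2,\ |k_1+jk_2/q|<q/2\},\qquad\varphi_j=q^{-3}\sum_{k\in B_j\setminus E}e_k(\cdot-y_j).$$
The sets $B_j$ are disjoint, and $q^3-q^2\le|B_j|\le q^3$. In particular $|\varphi_j|\le1$. For $z$ in the $j$th lens and $k\in B_j$, we have $|k\cdot(z-y_j)|\le1/10$. Since $|E|\le q^4/40$ for large $C_2$, it follows that
$$\sum_j\operatorname{Re}\langle u_j,\varphi_j\rangle\gtrsim q^{-6}\sum_j|B_j\setminus E|\gtrsim q^{-2}. \tag{10}$$

We claim that the $\zeta_i$ can be chosen so that
$$\max_{z\in G}\sum_j|\varphi_j(z)|^2\lesssim\log^2n. \tag{11}$$
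Fix $z$ and put $X_j=|\varphi_j(z)|^2$. For $i<j$, the value $\varphi_j(z)$ is an exponential sum in the variable $\zeta_i$, with frequencies
$$\lambda_k=(j-i-\tfrac12)k_2/q^2-(k_1+jk_2/q)/q .$$
The inequality $|\lambda_k-\lambda_{k'}|\le1$ forces $|k_2-k_2'|\le4q^2/(j-i)$, so it holds for $O(q^6/(j-i))$ pairs. Majorize $1_{[1,2]}$ by a multiple of a shifted Fejér kernel whose Fourier transform is supported in $[-1,1]$. Expanding the square shows that the mean of $X_j$ over $\zeta_i$ is $O(1/(j-i))$. Hence
$$\mathbb E\Big[\sum_{j\ge i}X_j\ \Big|\ \zeta_0,\dots,\zeta_{i-1}\Big]\le C\log n .$$
The variable $X_i$ depends only on $\zeta_0,\dots,\zeta_{i-1}$. Successive conditioning, as in Khas'minskii's lemma, therefore gives
$$\mathbb E\Big(\sum_jX_j\Big)^p\le p!\sum_{j_1\le\dots\le j_p}\mathbb E\,X_{j_1}\cdots X_{j_p}\le p!\,(C\log n)^p .$$
Thus $\mathbb E\exp\big(\sum_jX_j/(2C\log n)\big)\le2$. Summing over the $d$ pixels proves the claim.

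Fix such $\zeta_i$ and put $\varphi^\sigma=\sum_j(2\sigma_j-1)\varphi_j$. By (10), (11) and (3),
$$\mathbb E_\sigma\operatorname{Re}\langle u^\sigma,\varphi^\sigma\rangle\gtrsim q^{-2},\qquad\mathbb E_\sigma\|\varphi^\sigma\|_\infty\lesssim(\log n)^{3/2}.$$
The Fourier coefficients of $\varphi^\sigma$ vanish on $E$ and have modulus at most $q^{-3}$.

For each $\sigma$, the assumed error bound and the conclusion of Theorem 2 hold together with positive probability. Summing the latter over the decreasing rearrangement of the coefficients, we obtain an image $x^\sigma$ with
$$\|x^\sigma-u^\sigma\|_1\le\varepsilon,\qquad\sum_{k\notin E}|\widehat{x^\sigma}(k)|\lesssim\frac{m\log n}{q\sqrt s}.$$
Pairing $u^\sigma=(u^\sigma-x^\sigma)+x^\sigma$ with $\varphi^\sigma$ and averaging gives
$$q^{-2}\lesssim\varepsilon(\log n)^{3/2}+\frac{m\log n}{q^4\sqrt s}.$$
For large $C_2$ the last term is absorbed. Hence $\varepsilon\gtrsim q^{-2}(\log n)^{-3/2}$, which is (ii). ∎

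We now construct the frames for part (i). Let $A$ be a large constant, on which implied constants will not depend until it is fixed. Assume $s\le m/(A\log^2n)$, and let $N$ be the largest power of two with $AN^{3/2}\log n\le m$. Then $N=o(n)$ and $N^{-1/48}\log n=o(1)$.

Take a smooth radial function $0\le\chi\le1$ which equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$, with $\sqrt{1-\chi^2}$ smooth. We use the following windows $U_W$, whose squares sum to one.

- The low-pass window is $\chi$, with weight $w_W=1$.
- For $a=2,4,\dots,N$, split $\chi(\xi/a)\sqrt{1-\chi(2\xi/a)^2}$ smoothly into $10\lceil\sqrt a\rceil$ equal angular wedges, as in [17]. Each has weight $w_W=\lceil a^{3/4}\rceil$.
- The high-pass window is $\sqrt{1-\chi(\xi/N)^2}$, with weight $w_W=\lceil dN^{-3/4}\rceil$.

With $\psi_W=\sum_kU_W(k)e_k$, put
$$R_1(x)=\sum_Ww_W\|\psi_W*x\|_1,\qquad R_2(x)=\sum_{k\in\Xi}|\hat x(k)|+n\sum_{k\notin\Xi}|\hat x(k)|.$$
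The systems $\{n^{-1}\psi_W(\cdot-z)\}_{W,z}$ and $\{e_k\}_k$ are Parseval frames. Replacing an element $\varphi$ by $w^2$ copies of $\varphi/w$ preserves this property and multiplies its $\ell^1$ weight by $w$. In this way we obtain Parseval frames with $\|\Phi_ix\|_{\ell^1}=nR_i(x)$.

Consider a wedge $W$ of scale $a$ and central direction $\nu$. Call a function on $\mathbb R^2$ a *$W$-kernel* if its Fourier transform is supported in the wedge and has derivatives $\partial_\nu^i\partial_{\nu^\perp}^j$ of size $O_{i,j}(a^{-i-j/2})$. By integration by parts, a $W$-kernel is bounded by a multiple of
$$M_W(y)=a^{3/2}\big(1+a|\nu\cdot y|+\sqrt a|y|\big)^{-10}.$$
This majorant changes by a bounded factor over one pixel, so its grid sums can be estimated by integrals. For each wedge, $\psi_W$ is the periodization of a $W$-kernel. The high-pass symbol is one minus a smooth bump at scale $N$. Hence $\|\psi_W\|_1\lesssim1$ for every window, and a single pixel has cost
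$$R_1(1_{\{z\}})\lesssim N^{5/4}/d+N^{-3/4}\lesssim N^{-3/4}. \tag{12}$$

Let $\mathcal A$ be the set of atoms $\psi_W(\cdot-z)/w_W$. A wedge contains $O(a^{3/2})$ frequencies, and it meets $\Xi$ only if $a\ge N^{3/4}/2$. Every $\varphi\in\mathcal A$ therefore satisfies
$$\|\varphi\|_2\lesssim1,\qquad\|\hat\varphi\|_{\ell^1}\lesssim N^{3/4},\qquad\|\hat\varphi\|_{\ell^\infty(\Xi)}\lesssim N^{-9/16}. \tag{13}$$
The identity $x=\sum_W\psi_W*\psi_W*x$ shows that every seminorm $p$ obeys
$$p(x)\le R_1(x)\max_{\varphi\in\mathcal A}p(\varphi). \tag{14}$$

Given a cartoon $u$, obtain $\tilde u$ by applying the multiplier $\chi(2\xi/N)$ on $\mathbb R^2$, periodizing, and restricting to $G$. Since $u$ is Lipschitz away from its edges,
$$|u-\tilde u|\lesssim N^{-1}+(1+N\operatorname{dist}(\cdot,\text{edges}))^{-3},\qquad\text{so}\qquad\|u-\tilde u\|_1\lesssim N^{-1}. \tag{15}$$

The next lemma is a variant of the edge estimates of [17]. Its second bound says that few significant curvelets overlap at any one pixel. Local sparsity conditions of this kind appear in [18].

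**Lemma 3.** *For each cartoon $u$ there are sets $\Lambda_W\subset G$, empty for the high-pass window, such that*
$$\sum_Ww_W\|1_{\Lambda_W^c}(\psi_W*\tilde u)\|_1\lesssim N^{-1/4},\qquad\Big\|\sum_Ww_W|\psi_W|*1_{\Lambda_W}\Big\|_\infty\lesssim N^{3/4}. \tag{16}$$
*Moreover, with $W$ ranging over the windows that meet $\Xi$,*
$$\max_Ww_W\|1_{\Lambda_W}\|_1\lesssim N^{-1/48},\qquad\sum_Ww_W^2\|1_{\Lambda_W}\|_1\lesssim N^{5/8}. \tag{17}$$

*Proof.* By taking unions, we may assume $u=f1_\Theta$. The high-pass filter annihilates $\tilde u$. For the low-pass window and for $a\le\sqrt N$, take $\Lambda_W=G$. These windows contribute $O(N^{5/8})$ to the second sum in (16) and nothing to the other three quantities.

Now let $a>\sqrt N$. Parametrize $\partial\Theta$ by arclength as $\gamma(\tau)$, on a bounded interval that covers its part in $[0,1]^2$ with a margin. Put $\ell_W(\tau)=1+\sqrt a\,|\nu\cdot\gamma'(\tau)|$. We first show that every $W$-kernel $\psi$ satisfies, on $\mathbb R^2$,
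$$|\psi*u(y)|\lesssim a^{-1}\int M_W(y-\gamma(\tau))\,\ell_W(\tau)^{-2}\,d\tau+a^{-2}M_W*1_{[0,1]^2}(y). \tag{18}$$

Write $\psi=a^{-1}\partial_\nu\psi_1=a^{-2}\partial_\nu^2\psi_2$ with $W$-kernels $\psi_1,\psi_2$. Let $\mathbf n$ be the outer normal of $\Theta$. Then
$$\psi*u=a^{-2}\psi_2*(1_\Theta\partial_\nu^2f)-a^{-2}\psi_2*\big((\nu\cdot\mathbf n)\partial_\nu f\,d\tau\big)-a^{-1}\psi_1*\big((\nu\cdot\mathbf n)f\,d\tau\big).$$
The first two terms satisfy (18), because $\ell_W^2\lesssim a$.

Split the third term by a smooth partition of unity $\chi_i$ into arcs of length $\asymp a^{-1/2}$, centered at points $\tau_i$. On the $i$th arc, $\ell_W\asymp\ell:=\ell_W(\tau_i)$. There is nothing to prove if $\ell$ is bounded. Otherwise $|\gamma'(\tau_i)\cdot\xi|\asymp\ell\sqrt a$ on the wedge, so $\psi_1=(\ell\sqrt a)^{-1}\gamma'(\tau_i)\cdot\nabla\psi_3$ for a $W$-kernel $\psi_3$. For any $C^1$ amplitude $g$ supported on the arc, integration by parts gives
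$$\int\psi_1(y-\gamma)\,g=\frac1\ell\int\psi_3(y-\gamma)\frac{g'}{\sqrt a}+\frac1\ell\int\frac{\nabla\psi_3}a(y-\gamma)\cdot\sqrt a\,\big(\gamma'(\tau_i)-\gamma'\big)g .$$
The components of $\nabla\psi_3/a$ are $W$-kernels. This identity therefore gains a factor $\ell^{-1}$ whenever $|g|\lesssim1$ and $|g'|\lesssim\sqrt a$.

In our case $g=g_0\chi_i$, where $g_0=(\nu\cdot\mathbf n)f(\gamma)$ has bounded derivative. The new amplitudes $g_0\chi_i'/\sqrt a$ and $\sqrt a(\gamma'(\tau_i)-\gamma')g$ satisfy the same two bounds, so a second application gains another $\ell^{-1}$. The remaining amplitude $g_0'\chi_i/\sqrt a$ is already $O(\ell^{-1})$. This proves (18).

Put $r=(N/a)^{1/3}$. Let $\Lambda_W$ consist of the pixels congruent modulo $\mathbb Z^2$ to a point $\gamma(\tau)+y$ with
$$\ell_W(\tau)\le r,\qquad a|\nu\cdot y|+\sqrt a|y|\le r .$$
For fixed $\tau$, only $O(j)$ wedges of scale $a$ have $\ell_W(\tau)\le j$. Thus $\sum_W\ell_W^{-2}\lesssim1$, and the terms with $\ell_W>r$ sum to $O(1/r)$. The mass of $M_W$ outside the displayed range of $y$ is also $O(1/r)$. Applying (18) to the symbol $U_W\chi(2\cdot/N)$ and periodizing, we bound the first sum in (16) by a constant times
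$$\sum_{\sqrt N<a\le N}a^{3/4}\big(a^{-1}r^{-1}+a^{-3/2}\big)\lesssim N^{-1/4}.$$

At scale $a$ there are $O(\sqrt a)$ arcs. Each contributes to $O(r)$ of the sets $\Lambda_W$, and each contribution lies in a box about $\gamma(\tau_i)$ with sides $O(r/a)$ and $O(r/\sqrt a)$. Hence
$$w_W\|1_{\Lambda_W}\|_1\lesssim a^{-1/4}r^2,\qquad\sum_{W\text{ of scale }a}w_W^2\|1_{\Lambda_W}\|_1\lesssim\sqrt a\,r^3 .$$
For $a\ge N^{3/4}/2$ these give (17).

Finally, the integral of $M_W(z-\cdot)$ over such a box is $O\big((1+\sqrt a|z-\gamma(\tau_i)|/r)^{-3}\big)$. We have $|\gamma(\tau_i)-\gamma(\tau_j)|\gtrsim|i-j|/\sqrt a$ and $r\le\sqrt a$. The sum of these bounds over all arcs and their periodic copies is therefore $O(r)$. Scale $a$ thus contributes $O(a^{3/4}r^2)=O(N^{3/4}(a/N)^{1/12})$ to the second sum in (16). Summing over $a$ completes the proof. ∎

The last ingredient bounds the $L^1$ norm of an image that vanishes on the known pixels. It places no restriction on the coefficients at the texture frequencies. Write $\rho=\sqrt{(\log n)/m}$, so that $\rho N^{3/4}\le A^{-1/2}$.

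**Lemma 4.** *Fix a frequency set $S$ with $|S|\lesssim m/\log^2n$. With probability at least $0.999$, every $h=h_1+h_2$ with $P_Kh=0$ satisfies*
$$\|h\|_1\lesssim\rho\,\big(R_1(h_1)+R_2(\Pi_{S^c}h_2)\big).$$

*Proof.* Let $\mathcal F$ be the set of $h$ with $\|h\|_1\le1$ that have a decomposition for which the bracket is at most $1/(C_3\rho)$. Put
$$Z=\sup_{h\in\mathcal F}\Big(\|\operatorname{Re}h\|_1-\frac1m\sum_i|\operatorname{Re}h(z_i)|\Big)\ge0 .$$
If the assertion fails with constant $C_3$, some $h\in\mathcal F$ vanishes on $K$ and has $\|h\|_1=1$. Using $h$ or $ih$ then gives $Z\ge1/2$.

Let $v=(d/m)\sum_i\epsilon_i'1_{\{z_i\}}$, with new independent uniform signs $\epsilon_i'$. Symmetrization and contraction [14, Lemma 6.3 and Theorem 4.12] give $\mathbb EZ\le4\,\mathbb E\sup_{\mathcal F}|\langle h,v\rangle|$. Write $\langle h,v\rangle=\langle h,\Pi_Sv\rangle+\langle\Pi_{S^c}h,v\rangle$ and use (14) to obtain
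$$\mathbb EZ\le4\,\mathbb E\|\Pi_Sv\|_\infty+\frac4{C_3\rho}\,\mathbb E\max_{\varphi\in\mathcal A\cup\{e_k\}}|\langle\Pi_{S^c}\varphi,v\rangle| .$$
By (3), the first expectation is $\lesssim\sqrt{|S|}\rho+|S|\rho^2=o(1)$. By (13), $\|\Pi_{S^c}\varphi\|_2\lesssim1$ and $\|\Pi_{S^c}\varphi\|_\infty\lesssim N^{3/4}$. So (3) bounds the second expectation by a constant times $\rho+N^{3/4}\rho^2\lesssim\rho$. Take $C_3$ large and apply Markov's inequality. ∎

*Proof of Theorem 1(i).* Let $x^0=u+t$, and let $S=\{k\in B:\delta_k=1\}$. The image $x_1^0=\tilde u+P_K(u-\tilde u)$ agrees with $u$ on $K$, so $(x_1^0,t)$ is feasible for (2). Write a solution as $(x_1^0+h_1,\,t+h_2)$. Then $h=h_1+h_2$ vanishes on $K$. Define
$$R_\Lambda(x)=\sum_Ww_W\|1_{\Lambda_W}(\psi_W*x)\|_1,\qquad\delta=R_1(x_1^0)-R_\Lambda(x_1^0),$$
$$\Delta=R_1(h_1)+R_2(\Pi_{S^c}h_2),\qquad g=\sum_{k\in S}\epsilon_ke_k .$$
As in [2, 3], the triangle inequality gives
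$$R_1(x_1^0+h_1)-R_1(x_1^0)\ge R_1(h_1)-2R_\Lambda(h_1)-2\delta .$$
For the texture, convexity gives
$$R_2(t+h_2)-R_2(t)\ge\operatorname{Re}\langle h_2,g\rangle+R_2(\Pi_{S^c}h_2).$$
By minimality,
$$\Delta\le2\delta+2R_\Lambda(h_1)+|\langle h_2,g\rangle|. \tag{19}$$

Let $Y$ be the Fourier multiplier with symbol $(\delta_k-\theta)/(1-\theta)$ on $B$ and zero elsewhere. This symbol is centered and bounded by one. The symbol of $I-Y$ vanishes on $S$ and is bounded by two. By (3), (13), (15), Lemma 4 and Markov's inequality, all of the following hold with probability at least $0.99$:

- $|S|\lesssim s$ and $\|h\|_1\lesssim\rho\Delta$;
- $\sum_i|u-\tilde u|(z_i)\lesssim m/N$;
- $\|g\|_\infty\lesssim\sqrt{s\log n}+\log n$;
- $\max_{\varphi\in\mathcal A}|\langle\varphi,g\rangle|\lesssim\sqrt{\theta\log n}+N^{-9/16}\log n=o(1)$;
- $\|Yx\|_\infty\lesssim\|x\|_2\log n$ for every $x$ of the form $\psi_W$ or $\psi_W*\varphi$ with $\varphi\in\mathcal A$.

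On this event, (14) gives
$$|\langle h_2,g\rangle|\le\|h\|_1\|g\|_\infty+R_1(h_1)\max_{\varphi\in\mathcal A}|\langle\varphi,g\rangle|\lesssim(A^{-1/2}+o(1))\Delta .$$
To estimate $R_\Lambda(h_1)$, we treat separately the three terms in
$$h_1=Yh_1+(I-Y)h-(I-Y)h_2 .$$

For the first term, note that each atom satisfies $\sum_W\|\psi_W*\varphi\|_2\lesssim1$, where the sum runs over wedges. Indeed, a high-pass atom meets $O(\sqrt N)$ wedges, each contributing $O(N^{3/2}/d)$, and any other atom meets $O(1)$ wedges. Also, $Y$ annihilates the windows that do not meet $\Xi$. So (17) gives $R_\Lambda(Y\varphi)\lesssim N^{-1/48}\log n$, and $R_\Lambda(Yh_1)\le o(1)\Delta$ by (14).

For the second term, (16), (17) and $\|\psi_W\|_2\lesssim w_W$ give
$$R_\Lambda((I-Y)h)\lesssim\big(N^{3/4}+N^{5/8}\log n\big)\|h\|_1\lesssim A^{-1/2}\Delta .$$

For the third term, (17) gives $R_\Lambda(e_k)\lesssim N^{-1/48}$ when $k\in\Xi$. For all other $k$ we have $R_\Lambda(e_k)\lesssim N^{3/4}=o(n)$. Since $I-Y$ vanishes on $S$,
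$$R_\Lambda((I-Y)h_2)\le o(1)\,R_2(\Pi_{S^c}h_2)\le o(1)\Delta .$$

Now fix $A$ sufficiently large. Substituting these estimates into (19) gives $\Delta\le4\delta$. By (12), (16) and the bound on the sampled residual,
$$\delta\lesssim N^{-1/4}+N^{-3/4}\,m/N\lesssim mN^{-7/4}.$$
Since $N\asymp(m/\log n)^{2/3}$, we conclude that
$$\|x^\star-x^0\|_1\le\|h\|_1+\|u-\tilde u\|_1\lesssim\rho\,mN^{-7/4}+N^{-1}\lesssim m^{-2/3}(\log n)^{5/3}. \qquad∎$$

The lower bound uses both the shift stability of $\Omega$ and the fact that $\Omega$ is chosen before the mask is drawn. The sharp logarithmic factors, and the exact single-frame rate for smaller $s$, are not determined here.
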